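# Deciding the Requirements for Causal Inference over All Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correctness theorem for a causal inference method says that a formula computes a causal effect in every diagram that meets a graphical requirement. We prove that such statements are decidable, with no bound on the size of the diagram, the sets of variables, the hidden part, or the state spaces. Formulas are built from observational and interventional probabilities by products, quotients, and summation over variables. Models are acyclic, with finite state spaces and positive mechanisms. Requirements are Boolean combinations of size bounds and the causal predicates of the Statistical Causality Language (StaCL), under eager and lazy interventions. We can also decide whether a requirement is necessary, and whether one formula is correct wherever another is. The main step computes a necessary and sufficient graphical criterion for any formula: the existence of a homomorphism to a finitely described graph over the ordered rationals. Finite target graphs do not suffice in general, and neither do StaCL's causal predicates.

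## 1 Introduction

Many results in causal inference attach a graphical requirement to a formula. The back-door and front-door criteria [16] are the best-known examples. These results concern infinitely many diagrams at once. The treatment, the outcome, and the covariates are arbitrary sets of nodes, and any number of other nodes may be present.

Two questions arise for each such result. Is the requirement *sound*, so that the formula is correct whenever it holds? Is it *complete*, so that the formula is correct only when it holds? So far these questions have been answered one formula at a time. A complete criterion for covariate adjustment appeared in 2010 [20], and one for the front-door formula in 2026 [14].

Kawamoto, Sato, and Suenaga [7] proposed making this kind of reasoning formal. Their language StaCL states requirements by causal predicates under two intervention modalities, and their deductive system proves correctness without mentioning a particular diagram. They name a decision procedure as future work. We solve the underlying semantic problem for graphical requirements and equational conclusions: an algorithm decides whether the claimed result is true in all diagrams.

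**Contributions.** Throughout, diagrams are finite and acyclic, state spaces are finite but unbounded, and mechanisms are strictly positive. Equations are formed by products, quotients, and sums over tuples of variables, nested arbitrarily.

- We compute from any equation a sound and complete graphical criterion. It asks for a homomorphism from the diagram to an *ordered template* that depends only on the equation (Theorem 1).
- We give a formula whose complete criterion cannot be expressed by finitely many finite templates, or by StaCL's causal predicates and size bounds (Theorem 2).
- We prove a computable bound on the size of a counterexample to any Boolean combination of requirements and validity statements (Theorem 3). Soundness of a criterion, completeness of a criterion, and comparison of two formulas are therefore decidable (Corollary 4).

The bound comes from Ramsey's theorem, and we make no claim of practical efficiency.

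**Related Work.** The do-calculus is complete for identification in a given diagram [4, 19]. That result provides some correct formula, but does not tell us where a given formula is correct. Complete criteria are known for adjustment [17, 20], the front-door formula [14], and the napkin formula [15]. Wu and Robeva [22] suggest characterizing further identifying functionals. Theorem 1 treats all formulas of our language at once, although its criteria are much less compact than these.

The closest work concerns a single diagram. Freni, Henckel, and Weichwald [3] pose the problem of verifying a given formula in a given diagram. They obtain an almost surely correct test for regular parametric families and leave the general problem open. Tikka [21] gives a sufficient test that reuses a derivation. For our models, Theorem 1 decides the single-diagram problem as a by-product. A single-diagram test can only search for counterexamples to a statement about all diagrams, and Theorem 3 says when the search may stop.

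Ibeling, Icard, and Mossé [5] study causal languages with summation. They observe that entailment from *distributional* premises over unbounded ranges is undecidable, by Li's theorem on conditional independence [11]. Our premises are properties of the diagram. Our finite templates resemble cluster diagrams [1], with cycles allowed.

Three ideas in the proofs come from other areas. The uniqueness of our normal forms is in the spirit of Lovász's theorem that homomorphism counts determine a structure [12]. To handle nested division, we adapt Schmidt's kernel of a rayless graph [18]. The Ramsey argument is the method of canonical functions of Bodirsky, Pinsker, and Tsankov [2], applied to homomorphism problems by Klin, Lasota, Ochremiak, and Toruńczyk [8]. We prove the versions that we need.

## 2 Illustrating Examples

**Example 1 (Adjustment).** Consider the equation and requirement

$$E_{\rm adj}:\ P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z),\qquad \Gamma_{\rm bd}:\ \mathit{nanc}(\mathbf x,\mathbf z)\wedge\lfloor\mathbf x\rfloor\mathit{dsep}(\mathbf x,\mathbf y,\mathbf z).$$

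Here $\Gamma_{\rm bd}$ is the back-door criterion as formalized in [7], and $\lfloor\mathbf x\rfloor$ removes the edges leaving $\mathbf x$. Soundness says that $\Gamma_{\rm bd}\to\mathit{Valid}(E_{\rm adj})$ holds in every diagram. The converse fails in the diagram $z\leftarrow x\to y$.

Such statements cannot in general be checked by contracting each tuple to one node. Contraction can create directed cycles and destroy $d$-separations.

**Example 2 (Chains and rings).** Let $E_\triangle$ be the following weighted adjustment, required for all values of $\mathbf w_0,\mathbf w_1,\mathbf w_2$:

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z_0,\mathbf z_1,\mathbf z_2}P(\mathbf y\mid \mathbf x,\mathbf z_0,\mathbf z_1,\mathbf z_2)\prod_{c\in\mathbb Z/3}P(\mathbf z_c\mid \mathbf z_{c+1},\mathbf w_c).$$

The *ring* $R_n$ has nodes $u_j\in\mathbf z_{j\bmod 3}$ and $v_j\in\mathbf w_{j\bmod 3}$, and edges $u_j\to v_j\leftarrow u_{j+1}$, for $j\in\mathbb Z/3n$. The *chain* $L_n$ is obtained by deleting $u_0\to v_{3n-1}$ and adding a separate component $x\to y$.

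In $L_n$ and in $L_n\sqcup R_k$, both probabilities of $\mathbf y$ in the equation equal $P(y\mid x)$. So $E_\triangle$ says that the weights sum to $1$. For fixed $c$, the sets consisting of $v_j$ and its parents, with $j\equiv c \pmod 3$, are independent. The weight is therefore the product of all $P(u_j\mid u_{j+1},v_j)$, with $u_{j+1}$ omitted in the last factor of a chain.

On $L_n$ we can sum out $u_0,u_1,\dots$ in this order and obtain $1$. On $R_k$, let the $u_j$ be uniform bits. Let $v_j=1$ have probability $2/3$ if its parents agree and $1/3$ otherwise. When all $v_j=1$, the sum over the ring is

$$\operatorname{tr}\begin{pmatrix}2/3&1/3\\ 1/3&2/3\end{pmatrix}^{3k}=1+3^{-3k}.$$

Thus $E_\triangle$ is valid in every $L_n$ and in no $L_n\sqcup R_k$.

**Overview of the Framework.** In Example 2, the calculation grows with the diagram, but each node takes part in a bounded number of steps. We show that every valid equation has a calculation of this kind. A node can then carry a bounded list of its steps, with a timestamp for each, and the calculation can be checked edge by edge. The possible timed lists are the vertices of the template. Only the order of the timestamps matters, so Ramsey's theorem bounds the size of counterexamples. All proofs are in the Appendix.

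## 3 Language for Formulas and Requirements

**Diagrams and Worlds.** Let $C$ be a finite set of *colours*, which is part of the input to all our algorithms. A *diagram* is a finite directed acyclic graph $G$ with node set $V$ and a colouring $\kappa:V\to C$. A colour may have any number of nodes, including none.

A *tuple variable* is a set of colours and denotes the nodes of those colours. To discuss several possibly overlapping tuples, take the regions of their Venn diagram as colours. The outer region holds the hidden and unmentioned nodes.

A *world* on $G$ gives each node $v$ a finite nonempty state space $O_v$ and a strictly positive conditional distribution $\theta_v(o_v\mid o_{\mathrm{pa}(v)})$.

**Terms.** There are infinitely many *names* of each colour. A name $\alpha$ of colour $\kappa(\alpha)$ ranges over the joint values of the nodes of that colour. *Terms* are given by

$$t::=K(\alpha\mid\bar\beta)\ \mid\ 1\ \mid\ t\cdot t\ \mid\ t^{-1}\ \mid\ \textstyle\sum_\alpha t,$$

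where $\bar\beta=(\beta_c)_{c\in C}$ has one name of each colour, and

$$K(\alpha\mid\bar\beta)=\prod_{v:\ \kappa(v)=\kappa(\alpha)}\theta_v\Bigl(\alpha(v)\Bigm|\bigl(\beta_{\kappa(p)}(p)\bigr)_{p\in\mathrm{pa}(v)}\Bigr).$$

The usual probabilities are abbreviations. An eager intervention gives

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\alpha_c:\ c\notin\mathbf x\cup\mathbf y}\ \prod_{c\notin\mathbf x}K(\alpha_c\mid\bar\alpha).$$

A lazy intervention on $\mathbf x$ keeps all factors and substitutes the imposed values to the right of the bar only. Conditional probabilities are quotients. StaCL's application of a conditional distribution to a prior is a product, and its marginalization is a sum.

An *equation* $s=t$ is *valid in $G$* if its sides agree in every world on $G$, for all values of the free names.

**Requirements.** We use the causal predicates of [7]. Write $\mathrm{Pa}$ for the set of parents and $\mathrm{Anc}$ for the set of nodes with a directed path of positive length to a given set.

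- $\mathit{dsep}(\mathbf x,\mathbf y,\mathbf z)$, for disjoint tuple variables, says that $\mathbf z$ $d$-separates $\mathbf x$ and $\mathbf y$.
- $\mathit{nanc}(\mathbf x,\mathbf y)$ says that $\mathbf x\cap(\mathbf y\cup\mathrm{Anc}(\mathbf y))=\emptyset$.
- $\mathit{allnanc}(\mathbf x,\mathbf y,\mathbf z)$ says that $\mathbf x=\mathbf y\setminus\mathrm{Anc}(\mathbf z)$.
- $\mathit{pa}(\mathbf x,\mathbf y)$ says that $\mathbf x=\mathrm{Pa}(\mathbf y)$ and $\mathbf x\cap\mathbf y=\emptyset$.

The eager modality $\lceil\mathbf x\rceil$ deletes the edges into $\mathbf x$, and the lazy modality $\lfloor\mathbf x\rfloor$ deletes those out of $\mathbf x$. We omit the imposed values, since they do not affect the predicates. A *causal atom* is a predicate under a string of modalities. Such a string deletes exactly the edges whose pair of colours lies in some set $\Delta\subseteq C^2$.

A *requirement* is a Boolean combination of causal atoms and *size atoms* $|\mathbf x|\le k$. Size atoms let us say, for instance, that there is a single treatment. Modalities commute with the connectives, so placing them on atoms loses nothing.

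**Specifications.** A *specification* is a Boolean combination of requirements and atoms $\mathit{Valid}(E)$, where $E$ is an equation. It is true or false of a diagram.

## 4 Complete Criteria via Ordered Templates

**Definition (Ordered template).** An *ordered template* of dimension $m$ is a $C$-coloured directed graph $A$ whose vertex set is a subset of $\Lambda\times\mathbb Q^m$, for a finite set $\Lambda$ of labels. Every increasing bijection of $\mathbb Q$, applied to the coordinates, must be a colour-preserving automorphism of $A$. Loops and cycles are allowed. A template of dimension $0$ is called *finite*.

A template has a finite description, namely the labels, colours, and order types of its vertices and edges. We write $G\to A$ if some map preserves colours and edges. This is decidable, since only the labels and the order type of $m|V|$ rationals have to be chosen.

**Theorem 1 (Complete criteria).** *From an equation $E$ one can compute an ordered template $A_E$ such that, for every diagram $G$,*

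$$E\text{ is valid in }G\iff G\to A_E.$$

The order cannot be dispensed with.

**Theorem 2 (Limits of finite criteria).** *No requirement holds in exactly the diagrams in which $E_\triangle$ is valid. Nor is there a finite family of finite templates such that $E_\triangle$ is valid in exactly the diagrams that map to one of them.*

**Other Classes of Worlds.** By continuity, an equation valid in $G$ also holds for nonnegative mechanisms on finite state spaces, wherever no denominator vanishes. It also holds for densities with respect to finite measures, if the mechanisms are bounded above and away from zero and sums are read as integrals. This is because Appendix C proves every valid equation by moves that use only Fubini's theorem, extraction of factors, and cancellation.

## 5 Reasoning About All Diagrams

**Theorem 3 (Small counterexamples).** *From a specification $\varphi$ one can compute a number $n(\varphi)$ such that, if $\varphi$ fails in some diagram, it fails in one with at most $n(\varphi)$ nodes. Hence it is decidable whether $\varphi$ holds in all diagrams.*

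**Corollary 4.** *Given a requirement $\Gamma$ and equations $E,E'$, one can decide whether each of the following holds in all diagrams:*

1. *soundness, $\Gamma\to\mathit{Valid}(E)$;*
2. *completeness, $\mathit{Valid}(E)\to\Gamma$;*
3. *comparison, $\Gamma\wedge\mathit{Valid}(E)\to\mathit{Valid}(E')$.*

*Among the Boolean combinations of causal atoms over $C$, one can compute a weakest sound requirement for $E$, and decide whether any is both sound and complete.*

The atom $\mathit{Valid}(E)$ quantifies over all worlds on a diagram. Our results do not cover premises asserting that an equation holds in one particular world. Without positivity, such premises express conditional independence implication, which is undecidable [11]. We also make no claim about derivability in the deductive system of [7].

## 6 Conclusion

For positive finite models, every equation built by products, quotients, and summation has a computable complete graphical criterion. Statements that relate such equations to StaCL's causal predicates can be decided over all diagrams. The complexity of this decision problem remains open, as does the extension to terms with binary addition.

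# Appendix

- Appendix A translates terms into networks and defines their reduction.
- Appendix B proves that reduced networks are unique.
- Appendices C, D, and E prove Theorems 1, 2, and 3, respectively. Appendix E also proves Corollary 4.

## A Networks and Their Reduction

### A.1 Networks

Fix a diagram $G$. A *network* $N$ consists of finitely many *indices* and *factors*.

- An index $i$ has a *sort* in $V$ and a *level* $\ell(i)\ge0$. It is *free* if its level is $0$, and *bound* otherwise.
- A factor $f$ has a sort $v\in V$ and a sign $\pm1$. For each $p\in\{v\}\cup\mathrm{pa}(v)$ it has an *argument* $f(p)$, which is an index of sort $p$.

Isomorphisms preserve all these data and fix the free indices.

An *interpretation* gives each node $v$ a finite nonempty set $O_v$, positive weights $\mu_v$ on $O_v$, and a positive table $\phi_v$ on $\prod_{p\in\{v\}\cup\mathrm{pa}(v)}O_p$. It also gives values to the free indices. Tables need not be normalized.

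To compute the *value* $[N]$, multiply the table entries given by the factors, each raised to its sign. Then eliminate the bound indices, highest level first. An index $i$ of sort $v$ is eliminated by

$$F\longmapsto\Bigl(\sum_{o\in O_v}\mu_v(o)\,(F|_{i=o})^{\epsilon}\Bigr)^{\epsilon},\qquad \epsilon=(-1)^{\ell(i)-1}.$$

Eliminations of equal level commute, and a multiplier that does not depend on $i$ can be pulled out. Raising all bound levels by one and reversing all signs inverts the value.

Write $N\equiv N'$ if the networks have the same free indices and equal values in all interpretations. It suffices to test unit weights. Indeed, positive integer weights can be simulated by duplicating states, and the values are rational functions of the weights. A network is *empty* if it has no bound indices and no factors. Its value is $1$.

A *scheme* is a finite set of names with levels, together with a finite list of signed *patterns* $(\alpha\mid\bar\beta)$ over these names. The colour of such a pattern is $\kappa(\alpha)$. A scheme determines a network $N_G$ on every diagram $G$:

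- each node $v$ has an index $(v,\alpha)$ for each name $\alpha$ of its colour, at the level of $\alpha$;
- each node $v$ has a factor for each pattern $(\alpha\mid\bar\beta)$ of its colour, with that pattern's sign and with arguments $(v,\alpha)$ and $(p,\beta_{\kappa(p)})$ for $p\in\mathrm{pa}(v)$.

**Lemma 5 (Translation).** *From an equation $E$ one can compute a scheme such that, for every $G$, the equation is valid in $G$ iff $N_G$ is equivalent to the empty network.*

*Proof.* We translate terms so that, under unit weights, the network has the value of the term in the world with $\theta_v=\phi_v/\sum_{o_v}\phi_v$. Bound names are always renamed apart from all other names.

- For $K(\alpha\mid\bar\beta)$, take the positive pattern $(\alpha\mid\bar\beta)$ and the negative pattern $(\alpha'\mid\bar\beta)$, where $\alpha'$ is fresh and has level $2$.
- For $1$, take the empty scheme. For a product, take the union.
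- For an inverse, raise the bound levels by one and reverse the signs.
- For $\sum_\alpha$, raise the bound levels by two and give $\alpha$ level $1$, adding it if absent.

Each clause has the required value, and every world arises from some tables. Apply the translation to $s\cdot t^{-1}$, where $E$ is $s=t$. ∎

### A.2 Moves

For $l\ge1$, an *$l$-part* is a pair $(S,F)$ such that:

- $S$ is a set of indices of level at least $l$;
- $F$ is a set of factors that includes every factor with an argument in $S$;
- each argument of a factor in $F$ lies in $S$ or has level at most $l$.

Let $[S,F]$ be the result of eliminating $S$ from the product of $F$. It is a function of the remaining arguments. We will use the following *extraction* property: replacing the part by the single function $[S,F]$ does not change $[N]$. To see this, eliminate the level-$l$ indices of $S$ before the other level-$l$ indices. Up to that point, each elimination affects either the product of $F$ or the product of the other factors, but not both.

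A *mirror map* from $(S,F)$ to $(T,H)$ is a pair of sort-preserving bijections $\rho:S\to T$ and $\rho:F\to H$. It must raise each level by one, reverse each sign, and satisfy $\rho(f)(p)=\rho(f(p))$. Here $\rho$ is the identity on indices outside $S$.

There are two families of *moves*.

- $\mathrm{Lower}_l$: given an $l$-part $(S,F)$ in which all indices of $S$ have level at least $l+2$, lower these levels by two.
- $\mathrm{Cancel}_l$: given $l$-parts $(S,F)$ and $(T,H)$ with $S\cap T=F\cap H=\emptyset$, and a mirror map from the first to the second, delete both parts.

Both preserve the value, by extraction. Lowering leaves an $l$-part with the same value. In a cancellation, $[T,H]=[S,F]^{-1}$, so the union of the two parts has value $1$.

### A.3 Reduced Networks

Two bound indices are *adjacent* if they are arguments of a common factor. For a set $S$ of bound indices, we write:

- $F(S)$ for the set of factors with an argument in $S$;
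- $\partial S$ for the *boundary*, the set of arguments of $F(S)$ outside $S$;
- $\lambda(S)$ for the least level in $S$.

For $l\ge2$, an *$l$-branch* is a connected component of the indices of level at least $l$.

A *mirror pair* is a pair $(S,T)$ of disjoint, nonempty, connected sets of bound indices such that all of $\partial S$ has level at most $\lambda(S)$ and there is a mirror map from $(S,F(S))$ to $(T,F(T))$. Comparing levels shows that $\partial S\cap T=\emptyset$. Consequently $\partial T=\partial S$, the sets $F(S)$ and $F(T)$ are disjoint, and $T$ is a $(\lambda(S)+1)$-branch.

A network is *reduced* if:

- **(R1)** no two factors have the same sort, the same arguments, and opposite signs;
- **(R2)** for $l\ge3$, every $l$-branch has a boundary index of level $l-1$;
- **(R3)** there is no mirror pair.

By (R2), every $l$-branch contains an index of level $l$. Otherwise it would be an $(l+1)$-branch violating (R2).

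Suppose that all levels are at most $d$, where $d\ge1$. Each violation permits a move. For (R1), use $\mathrm{Cancel}_d$ on the two factors, with $S=T=\emptyset$. For (R2), use $\mathrm{Lower}_{l-2}$ on the branch $S$, with $F=F(S)$. For (R3), use $\mathrm{Cancel}_{\lambda(S)}$ on the pair. We call these the *standard* moves.

## B Uniqueness of Reduced Networks

**Proposition 6 (Uniqueness).** *Equivalent reduced networks are isomorphic.*

The proof differentiates with respect to the weights, which turns bound indices into free ones. The difficulty is that terms of the derivative might cancel. We control this with an infinite expansion of the network.

### B.1 Ground Factors

A factor is *ground* if all its arguments are free.

**Lemma 7.** *Equivalent networks satisfying (R1) have the same ground factors, with multiplicity.*

*Proof.* Give the free indices distinct values, and let each $O_v$ consist of these values and one further state $*$ of weight $1$. Set every table entry involving $*$ to $1$, and let the other weights tend to $0$. The value tends to the product of the ground factors. This is a Laurent monomial in independent table entries, and by (R1) it determines the ground factors. ∎

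### B.2 The Core and the Expansion

Fix $d\ge1$, and consider networks whose levels are at most $d$. If $d=1$, let $\mathrm{core}(N)$ be the set of all bound indices. If $d\ge2$, let it be the set of level-$1$ indices in the boundary of some $2$-branch that contains an index of level $d$.

The *expansion* $U(N)$ is a countable structure of vertices and factors.

- An index $i$ has a copy $(i,\omega)$ for each word $\omega$ over $\mathbb N$ of length $\max(\ell(i)-1,0)$. These copies are the vertices.
- A factor whose highest argument level is $l$ has a copy for each word $\omega$ of length $\max(l-1,0)$. Its arguments are the copies of the original arguments whose words are prefixes of $\omega$.

We identify an index of level at most $1$ with its only copy.

For networks with the same free indices, an *embedding* $U(N)\to U(N')$ is an injection on vertices that fixes the free indices and sends the argument tuple of each factor to the argument tuple of a factor. The next lemma is our version of the rigidity of Schmidt's kernel [13, 18].

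**Lemma 8.** *If $N$ and $N'$ are reduced, every embedding $U(N)\to U(N')$ maps $\mathrm{core}(N)$ into $\mathrm{core}(N')$.*

*Proof.* Consider the graph on the copies of bound indices, in which two vertices are adjacent if they share a factor. Call every vertex *$1$-heavy*. Call $u$ *$(r+1)$-heavy* if infinitely many paths of positive length, disjoint apart from $u$, lead from $u$ to $r$-heavy vertices. Embeddings preserve these properties. It therefore suffices to show that the $d$-heavy vertices are exactly the core. This is clear for $d=1$, so let $d\ge2$.

Let $u=(i,\omega)$ be $(r+1)$-heavy. Only finitely many vertices have a word that is a prefix of $\omega$, so one of the paths avoids them after leaving $u$. Adjacent vertices have words comparable under the prefix order. Hence all later words on this path properly extend $\omega$, and their levels exceed $\ell(i)$.

Starting from a $d$-heavy vertex $u_1$, we thus obtain $u_1,\dots,u_d$ of strictly increasing levels, which must be $1,\dots,d$. They lie on a walk whose vertices after $u_1$ have level at least $2$. Projecting this walk to $N$ shows that $u_1$ is in the core.

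Conversely, let $i_1$ have level $1$ and lie in the boundary of a $2$-branch containing an index $i_d$ of level $d$. Let $D_l$ be the $l$-branch containing $i_d$. For $2\le l<d$, use (R2) to choose $i_l\in\partial D_{l+1}$ of level $l$. Then $i_l\in D_l$.

Fix a copy $(i_l,\omega)$ with $1\le l<d$. For each $n$, take the copies of the indices of $D_{l+1}$ whose words have the form $\omega\,n\,0\cdots0$. They form a connected set that is adjacent to $(i_l,\omega)$ and contains a copy of $i_{l+1}$. These sets are disjoint for different $n$. By downward induction, every copy of $i_l$ is $(d-l+1)$-heavy. ∎

### B.3 Pinning

Let $b(N)$ be the total number of $l$-branches, over all $l\ge2$.

**Lemma 9 (Pinning).** *Let $N$ be reduced with levels at most $d$, and let $a$ be a new free index of sort $v$. For each bound index $i$ of sort $v$, there is a reduced network $N^i$, with levels at most $d$ and the additional free index $a$, such that the following hold.*

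1. *If $\ell(i)=1$, then $N^i$ is $N$ with $i$ turned into $a$. In all cases, $\mathrm{core}(N^i)=\mathrm{core}(N)\setminus\{i\}$.*
2. *For every copy $u$ of $i$, some isomorphism $U(N)\to U(N^i)$ sends $u$ to $a$ and fixes all indices of $N$ of level at most $1$ other than $i$.*
3. *If $a$ has value $o$, then*
$$\frac{\partial[N]}{\partial\mu_v(o)}=\sum_i(-1)^{b(N^i)-b(N)}[N^i].$$

*Proof.* Mark $i$. While the marked index has level at least $2$, perform the following *unfolding*. Let $D$ be the $2$-branch containing the mark. Add two copies of $(D,F(D))$, both attached to the existing boundary $\partial D$:

- an exact copy $D'$;
- a copy $\bar D$ with levels lowered by one and signs reversed.

Move the mark to its copy in $\bar D$. When the mark reaches level $1$, turn it into $a$. The result is $N^i$.

To analyse one unfolding, write $X$ and $X'$ for the networks before and after it, and $j$ and $\bar\jmath$ for their marks. Call the elements of $X$ *old*.

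*Reducedness.* We show that unfolding preserves (R1), (R2), and

$$(*)\qquad\text{every mirror pair }(S,T)\text{ has }\lambda(S)=1\text{, and }S\text{ contains the mark.}$$

Initially $(*)$ is vacuous. Two factors violating (R1) in $X'$ would both be old or lie in the same new copy, and so would give a violation in $X$.

The new copies are attached at levels at most $1$. Thus the $l$-branches of $X'$ are the old ones, their copies in $D'$, and the copies in $\bar D$ of the $(l+1)$-branches inside $D$. This gives (R2).

Let $(S,T)$ be a mirror pair of $X'$. It cannot lie wholly inside an old $2$-branch, inside $D'$, or inside $\bar D$. In each of these cases it would give a mirror pair of $X$ whose first set has least level at least $2$.

If $\lambda(S)\ge2$, then (R2) gives an index of level at least $2$ in $\partial T=\partial S$. Then $S\cup T$ lies in one $2$-branch of $X'$, which we have just excluded. So $\lambda(S)=1$, the boundary $\partial S$ has levels at most $1$, and $T$ is a $2$-branch.

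Suppose $T\subseteq\bar D$. The set $\bar D$ is connected and contains an index of level $1$, so it meets $\partial T=\partial S$. Since $S$ is connected and not contained in $\bar D$, it contains an index of $\partial\bar D=\partial D$. Since $D$ is connected and disjoint from $\partial S$, it follows that $D\subseteq S$. The highest level in $S$ then exceeds the highest level in $T$. This contradicts the mirror map.

Hence $T$ is old or equals $D'$, and $\partial S$ consists of old indices. If $S$ meets $\bar D\cup\partial D$, connectedness gives $\bar D\subseteq S$, so $\bar\jmath\in S$ as required. Otherwise $S$, being connected and containing an index of level $1$, avoids $D$, $D'$, and $\bar D$, and all its factors are old. Then $(S,T)$, or $(S,D)$ if $T=D'$, is a mirror pair of $X$ with $j\notin S$. This contradicts $(*)$ for $X$.

Finally, freeing a mark of level $1$ preserves (R1) and (R2). A mirror pair afterwards would have been a mirror pair before, with the mark outside $S$. So $N^i$ is reduced.

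*Claim 1.* The set $\bar D$ has no index of level $d$, and $D'$ has the same levels and boundary as $D$. So unfolding does not change the core. Freeing the mark removes only that index.

*Claim 2.* In $U(X)$, group the copies of $D$ and $F(D)$ by the first letter of their words. This gives countably infinitely many isomorphic pieces attached at $\partial D$. In $U(X')$, each of $D$ and $D'$ supplies such a family, and $\bar D$ supplies one more piece of the same form. Choose a bijection of pieces that sends the piece containing the given copy of $j$ to this last piece. Extend it by the identity elsewhere, and compose over all unfoldings.

*Claim 3.* Give each bound index its own copy of the weight function. Let $\partial_j$ denote differentiation in the weight that $j$ gives to $o$, evaluated where all copies agree. By the chain rule, the left side is $\sum_i\partial_i[N]$. For an index of level $1$, this differentiation simply frees the index and gives it the value $o$.

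In an unfolding, $D$, $D'$, and $\bar D$ with their factors are $1$-parts. Write $[D]$, $[D']$, and $[\bar D]$ for their values. By extraction,

$$[X]=\Psi([D]),\qquad [X']=\Psi([D]\,[D']\,[\bar D])$$

for the same smooth function $\Psi$ of a positive table on $\partial D$. At common weights we have $[D]=[D']=[\bar D]^{-1}$, and

$$\partial_j[D]=-[D]^2\,\partial_{\bar\jmath}[\bar D].$$

Therefore $\partial_j[X]=-\partial_{\bar\jmath}[X']$.

If $D$ contains $r$ branches, counting itself, the unfolding adds $2r-1$ branches. Freeing the mark adds none. The accumulated sign is thus $(-1)^{b(N^i)-b(N)}$. ∎

Fix new free indices $a_1,\dots,a_k$. A *pinning* $\pi$ of $N$ applies Lemma 9 to these in turn, choosing a bound index of the right sort each time. Its result is $N^\pi$, and its *sign* is $(-1)^{b(N^\pi)-b(N)}$.

**Lemma 10 (Matching).** *Let $N\equiv N'$ be reduced, and let $\pi$ be a pinning of $N$. Suppose that all pinnings $\sigma$ of $N$ with $N^\sigma\equiv N^\pi$ have the same sign. Then $N'^{\pi'}\equiv N^\pi$ for some pinning $\pi'$ of $N'$.*

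*Proof.* Differentiating $k$ times shows that the signed sums of the values of all pinnings of $N$ and of $N'$ are equal.

Interpretations, up to isomorphism, form a monoid: take Cartesian products of state spaces, multiply weights and tables, and pair the values of the free indices. The value of any network is a homomorphism from this monoid to $\mathbb R^\times$. Distinct homomorphisms from a monoid to the multiplicative group of a field are linearly independent (Dedekind–Artin [9, Ch. VI, §4]).

By hypothesis, $[N^\pi]$ has a nonzero coefficient in the first sum. It therefore occurs in the second. ∎

### B.4 Proof of Proposition 6

We use induction on a common bound $d$ for the levels. Lemma 7 settles $d=0$. Let $d\ge1$. All networks in the following three steps are reduced and have levels at most $d$.

**Step 1: if $N\equiv N'$ and both cores are empty, then $N\cong N'$.**

For $d=1$ there are no bound indices, and Lemma 7 applies. Let $d\ge2$. By (R2), each connected component of bound indices has least level $1$ or $2$.

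Let $P$ be the multiset of components of $N$ of the first kind, with their factors. Their levels are at most $d-1$, because the core is empty. Let $Q$ be the multiset of the other components, with levels lowered by one and signs reversed. Then $[N]$ is the product of the ground factors times $[P]/[Q]$. Define $P'$ and $Q'$ likewise. By Lemma 7,

$$P\sqcup Q'\equiv P'\sqcup Q.$$

Both sides inherit (R1) and (R2). In a mirror pair on either side, $T$ has no index of level $1$ and so is not a whole component. The common boundary thus contains a bound index, and the pair lies in one component. This would contradict (R3) for $N$ or $N'$.

So both sides are reduced, and they are isomorphic by induction. By (R3), no member of $P$ is isomorphic to a member of $Q$, and similarly for $P'$ and $Q'$. Comparing multiplicities gives $P\cong P'$ and $Q\cong Q'$. Hence $N\cong N'$.

**Step 2: if $X\equiv Y$ and $\mathrm{core}(X)=\emptyset$, then $U(X)$ embeds in $U(Y)$.**

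Enumerate the non-free vertices of $U(X)$ as $u_1,u_2,\dots$. Starting from $X_0=X$ and $Y_0=Y$, we construct $X_n\equiv Y_n$ with new free indices $a_1,\dots,a_n$. Using Lemma 9(2), we identify $U(X_n)$ with $U(X)$ and $U(Y_n)$ with $U(Y)$, so that $a_r$ corresponds to $u_r$ in $U(X)$.

The vertex $u_{n+1}$ is a copy of a bound index $i$ of $X_n$. Put $X_{n+1}=X_n^i$. All one-step pinnings of $X_n$ have empty core. By Step 1, those equivalent to $X_{n+1}$ are isomorphic to it, and so have the same sign. Lemma 10 gives a one-step pinning $Y_{n+1}$ of $Y_n$ equivalent to $X_{n+1}$.

Send $u_n$ to the vertex of $U(Y)$ corresponding to $a_n$, and fix the original free indices. This map is injective. Every factor of $U(X)$ is a ground factor of some $X_n$, and hence of $Y_n$ by Lemma 7. So the map is an embedding.

**Step 3: the general case.**

Let $N\equiv N'$. By symmetry and Step 1, assume that $k=|\mathrm{core}(N)|\ge|\mathrm{core}(N')|$ and $k\ge1$. Pin the core of $N$ to new indices $a_1,\dots,a_k$. The result $N^*$ has empty core and the same expansion as $N$.

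Let $X$ be $N$ or $N'$, and let $\pi$ be any pinning of $X$ with $X^\pi\equiv N^*$. Step 2 and Lemma 9(2) give an embedding

$$U(N)=U(N^*)\longrightarrow U(X^\pi)\cong U(X).$$

It sends $\mathrm{core}(N)$ to the $k$ vertices corresponding to $a_1,\dots,a_k$. By Lemma 8 these lie in $\mathrm{core}(X)$, and by the choice of $k$ they exhaust it.

The first of these vertices is a copy of the first index chosen by $\pi$, so that index is in the core. The isomorphism of Lemma 9(2) fixes the other core indices, and the argument repeats. Thus $\pi$ simply frees the core of $X$ in some order. In particular, its sign is $+1$.

Applying this to $X=N$ verifies the hypothesis of Lemma 10. We obtain $N'^{\pi'}\equiv N^*$ for some $\pi'$. Applying it to $X=N'$ shows that $\pi'$ frees exactly the core of $N'$. By Step 1, $N'^{\pi'}\cong N^*$. Returning $a_1,\dots,a_k$ to level $1$ gives $N'\cong N$. ∎

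## C Proof of Theorem 1

Take the scheme of Lemma 5. Let $d\ge1$ bound its levels, let $w$ be its total number of names and patterns, and put $m=dw$. These numbers do not depend on the diagram.

### C.1 Each Node Acts a Bounded Number of Times

A node *owns* the indices and factors of its sort, of which there are at most $w$. It *acts* in a move if it owns an element of one of the sets $S,F,T,H$ of that move.

Apply standard moves to $N_G$ for as long as possible. Levels never increase. A standard lowering decreases the level of every index in $S$ by two. It also decreases the highest argument level of every factor in $F(S)$ by two. A cancellation deletes all the elements involved.

So each element takes part in at most $d$ moves, and each node acts at most $m$ times. The process ends in a reduced network. By Lemma 5 and Proposition 6, we obtain the following.

> If $E$ is valid in $G$, then $N_G$ can be emptied by moves with parameters $l\le d$ in which each node acts at most $m$ times. Conversely, if any sequence of moves empties $N_G$, then $E$ is valid in $G$.

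### C.2 Moves Can Be Checked on Nodes and Edges

The *state* of a node lists its surviving indices with their current levels, and its surviving factors. We identify these with names and patterns of the scheme.

A *record* of a node consists of a kind of move, $\mathrm{Lower}_l$ or $\mathrm{Cancel}_l$ with $l\le d$, and the restrictions of $S,F,T,H,\rho$ to that node. The restriction of $\rho$ makes sense because $\rho$ preserves sorts. There are finitely many states and records, independently of $G$. An idle node contributes empty sets.

The conditions that define a move fall into two groups. The first concerns presence and disjointness of the listed elements, the levels in $S$ and $T$, and the bijectivity of $\rho$ and its effect on levels and signs. These are conditions on each node separately.

The second concerns a surviving factor $f$ of sort $v$ and one of its arguments $i=f(p)$. It consists of

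$$i\in S\ \Rightarrow\ f\in F,\qquad\quad f\in F\ \Rightarrow\ (i\in S\ \text{ or }\ \ell(i)\le l).\tag{1}$$

For a cancellation, it also includes (1) for $(T,H)$, and

$$f\in F\ \Rightarrow\ \rho(f)(p)=\rho(i).\tag{2}$$

A condition on the level of an absent index counts as false.

If $p=v$, these conditions concern $v$ alone. Otherwise $p\to v$ is an edge. Moves never change the arguments of a surviving factor, so the name of $f(p)$ is determined by the pattern of $f$ and the colour of $p$. Hence (1) and (2) depend only on the colours, states, and records of $p$ and $v$. They are vacuous if both nodes are idle.

### C.3 The Template

A *timed script* consists of a colour, a list of $k\le m$ records, and rationals $q_1<\dots<q_k$. It starts in the state given by the scheme and executes its $r$-th record at time $q_r$. At other times it is idle. We regard the colour and the list as a label, and pad the timestamps to $m$ coordinates with arbitrary rationals.

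The vertices of $A_E$ are the timed scripts that satisfy all single-node conditions at every step and end with no bound indices and no factors.

There is an edge from a script $s$ to a script $s'$ if the following hold at every timestamp $q$ of either script:

- if both have a record at time $q$, the records are of the same kind;
- the second group of conditions holds, with $s$ as the parent and $s'$ as the child, in their states just before $q$.

These conditions depend only on labels and order comparisons. So $A_E$ is an ordered template, computable from $E$.

Suppose that $E$ is valid in $G$. Number the moves of the sequence in C.1, and give each node its records, timed by these numbers. This is a homomorphism $G\to A_E$.

Conversely, suppose that $G\to A_E$. Go through the finitely many timestamps in increasing order. At time $q$, group the nodes that have a record by its kind. No edge joins different groups. So the neighbours outside a group are idle at time $q$, and executing one group does not affect the conditions for another. By C.2, the records of each group together form a legal move. Executing all these moves empties $N_G$, so $E$ is valid in $G$. ∎

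## D Causal Predicates and the Proof of Theorem 2

### D.1 Templates for $d$-Separation

**Lemma 11.** *For each causal atom with predicate $\mathit{dsep}$, one can compute a finite template $B$ such that the atom holds in $G$ iff $G\to B$.*

*Proof.* Let the atom assert $\mathit{dsep}(\mathbf x,\mathbf y,\mathbf z)$ after deletion of the edges with colours in $\Delta$.

The vertices of $B$ are pairs $(c,s)$ of colour $c$, with $s\in\{\mathsf L,\mathsf R,\mathsf O\}$. We require $s=\mathsf L$ for $c\in\mathbf x$, $s=\mathsf R$ for $c\in\mathbf y$, and $s\ne\mathsf O$ for $c\in\mathbf z$. There is an edge $(c,s)\to(c',s')$ iff

$$(c,c')\in\Delta,\quad\text{or}\quad c\in\mathbf z,\quad\text{or}\quad s'=\mathsf O,\quad\text{or}\quad s=s'.$$

Work in the graph after deletion, and let $W$ consist of $\mathbf x\cup\mathbf y\cup\mathbf z$ and its ancestors. The moral graph on $W$ joins each node of $W$ to its parents and joins any two of these parents. By [10], $d$-separation holds iff every path from $\mathbf x$ to $\mathbf y$ in the moral graph meets $\mathbf z$.

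Suppose that it holds. Label the nodes outside $W$ by $\mathsf O$. Label a node of $W\setminus\mathbf z$ by $\mathsf L$ if a moral path avoiding $\mathbf z$ joins it to $\mathbf x$, and by $\mathsf R$ otherwise. Give a node of $\mathbf z$ the common label of its parents outside $\mathbf z$, or $\mathsf L$ if it has none. This is a homomorphism.

Conversely, under a homomorphism the nodes not labelled $\mathsf O$ are closed under taking parents, so they include $W$. Moral neighbours outside $\mathbf z$ then have equal labels. Hence no moral path avoiding $\mathbf z$ joins $\mathbf x$ to $\mathbf y$. ∎

The *product* of finitely many templates has as vertices the tuples of vertices of a common colour, with edges taken componentwise. It is again a template, and a diagram maps to it iff it maps to each factor. The empty product has one vertex of each colour and all edges.

### D.2 Profiles

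Each remaining causal atom refers to a *fact* about a node, of one of two forms:

- the node has a child in $\mathbf y$ after deletion of the edges with colours in $\Delta$;
- the node has a directed path of positive length to $\mathbf y$ after that deletion.

Given a specification, the *profile* of a node is its colour together with those facts of the specification that are true of it. By their definitions, the atoms with $\mathit{nanc}$, $\mathit{allnanc}$, and $\mathit{pa}$ each say that every node's profile satisfies a certain condition. So their truth depends only on the set of profiles that occur.

### D.3 Proof of Theorem 2

Suppose that $L_n$ maps to a finite template $B$ with fewer than $n$ vertices. Two of $u_0,u_3,\dots,u_{3n-3}$ have the same image. The segment between them gives a homomorphism $R_k\to B$ for some $k\ge1$. Thus

$$L_n\to B\ \text{ and }\ n>|B|\quad\Longrightarrow\quad L_n\sqcup R_k\to B\ \text{ for some }k.\tag{3}$$

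By Example 2, this excludes every finite family of finite templates.

Now let $\Gamma$ be a requirement. Let $B$ be the product of the templates of those $\mathit{dsep}$ atoms of $\Gamma$ that hold in $L_n$. Its size is bounded independently of $n$. Take $n\ge2$ larger than this bound and than all numerals in $\Gamma$, and take $k$ from (3). We compare $L_n$ with $L_n\sqcup R_k$.

True $\mathit{dsep}$ atoms stay true by (3). False ones stay false, since $L_n$ is a subgraph. In both diagrams, directed paths have length at most one, so a profile is determined by the colours of a node and its children. Every such configuration in $R_k$ already occurs in $L_n$. Hence the other causal atoms keep their values. The size atoms do too, because only colours that already have $n$ nodes gain more.

So $\Gamma$ has the same value in the two diagrams, whereas $E_\triangle$ is valid in exactly one of them. ∎

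## E Proofs of Theorem 3 and Corollary 4

### E.1 A Bound from Ramsey's Theorem

For a finite set $\Pi\subseteq\mathbb Q$, let $\mathrm{Aut}_\Pi$ be the group of increasing bijections of $\mathbb Q$ that fix $\Pi$ pointwise. The next lemma follows the method of [2, 8].

**Lemma 12.** *From templates $A,B$ and a number $s$, one can compute a number $n$ with the following property. Let $|\Pi|\le s$, and let $X$ be an $\mathrm{Aut}_\Pi$-invariant subgraph of $A$. If every subgraph of $X$ with at most $n$ vertices maps to $B$, then every finite subgraph of $X$ maps to $B$.*

*Proof.* Let $A$ have label set $\Lambda$ and dimension $m$, where we may assume $m\ge1$. In each open interval cut out by $\Pi$, fix an increasing sequence of rationals. Say that the $j$-th point of each sequence has *position* $j$.

For a finite set $J$ of positions, let $X[J]$ be the subgraph of $X$ induced by the vertices each of whose coordinates lies in $\Pi$ or has a position in $J$. It has at most $|\Lambda|(s+(s+1)|J|)^m$ vertices. By invariance, an increasing bijection $J\to J'$ induces an isomorphism $X[J]\to X[J']$. Also, every finite subgraph of $X$ embeds in some $X[J]$.

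Suppose that $g:X[\{1,\dots,R\}]\to B$ is a homomorphism. To each $J\subseteq\{1,\dots,R\}$ with $|J|\le3m$, assign its *behaviour*. This records the labels of the images $g(u)$ for $u\in X[J]$, and all order comparisons between coordinates of these images, transported to $X[\{1,\dots,|J|\}]$. The number of behaviours has a computable bound independent of $R$, $\Pi$, and $X$.

Apply the finite Ramsey theorem [6] to each size up to $3m$. For a computable $R$, it gives a set $Y$ of $3m$ positions whose subsets of equal size have equal behaviour. Put $n=|\Lambda|(s+(s+1)R)^m$, so that the hypothesis provides $g$.

Now let $J$ be any finite set of positions. Any three vertices of $X[J]$ use at most $3m$ positions. So they have a joint copy in $X[Y]$, obtained by an increasing injection of those positions.

We define an image in $B$ for each $u\in X[J]$. Its label is the one that $g$ gives to a copy of $u$. A coordinate of the image of $u$ is compared with a coordinate of the image of $u'$ in the way that $g$ compares them on a joint copy of $u,u'$. By the choice of $Y$, these definitions do not depend on the copies.

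The comparisons form a total preorder, since transitivity can be checked on a joint copy of three vertices. Realize this finite preorder in $\mathbb Q$. The image of each vertex or edge then has the same labels and order type as a vertex or edge of $B$ with the right colours. Thus $X[J]\to B$. ∎

### E.2 Proof of Theorem 3

Given a diagram $G$, we construct a diagram $G'$ in which every atom of $\varphi$ has the same truth value. The size of $G'$ will have a bound computable from $\varphi$.

Call the $\mathit{Valid}$ and $\mathit{dsep}$ atoms *template atoms*. By Theorem 1 and Lemma 11, each asserts a homomorphism to a computable template. Let $r$ be the number of facts of $\varphi$, and let $k$ bound the numerals in its size atoms.

**An invariant graph containing $G$.** Take the product of the templates of the template atoms true in $G$. Extend its labels by a profile, and add one coordinate that must strictly increase along edges. Call the resulting template $A$. It is acyclic, and it belongs to a finite list computable from $\varphi$.

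There is an injective homomorphism $G\to A$ that records each node's true profile and its place in a topological order. Identify $G$ with its image, which need not be an induced subgraph.

For each profile, choose $k+1$ nodes of $G$ that have it, or all of them if there are fewer. Let $Z$ be the set of chosen nodes, and let $\Pi$ be the set of their coordinates. Put

$$X=\bigcup_{\gamma\in\mathrm{Aut}_\Pi}\gamma(G)\ \subseteq\ A.$$

The sizes of $Z$ and $\Pi$ are computably bounded. The orbit of a vertex is determined by its label and its order type over $\Pi$. So the number of orbits has a computable bound $h$.

**Small obstructions.** Consider a template atom that is false in $G$, with template $B$. The finite subgraph $G$ of $X$ does not map to $B$. By Lemma 12, some subgraph of $X$ of computably bounded size does not map to $B$. Choose one such *obstruction* for each false template atom.

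**Small witnesses for facts.** Say that an edge $u\to u'$ of $X$ *justifies* a fact recorded at $u$ if two conditions hold. The edge survives the deletion in that fact. Also, either $u'$ has a colour in the fact's target tuple, or the fact is of the path form and is recorded at $u'$.

Let $W_0=\emptyset$. Let $W_{j+1}$ consist of the vertices all of whose recorded facts are justified by edges into $W_j$. These sets are increasing and are unions of orbits. By induction from the sinks of $G$, their union contains $G$ and hence all of $X$. Once two consecutive sets agree, the sequence is constant. So $W_h$ contains every vertex.

Following justifying edges, each vertex of $X$ lies in a subgraph with at most $(r+1)^h$ vertices in which all recorded facts are true. Call this subgraph a *support* of the vertex.

**The small diagram.** Let $G'$ be the union of $Z$, the obstructions, and a support for each vertex of $Z$ or of an obstruction. It is acyclic, and its size is computably bounded. We check the atoms.

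- True template atoms stay true, because $G'\subseteq A$. False ones stay false, because $G'$ contains their obstructions.
- Every recorded fact is true in $G'$. Conversely, each edge of $X$ has the same endpoint labels as an edge of $G$. Going backwards along a witnessing edge or path therefore shows that every fact true in $G'$ is recorded. So the profiles in $G'$ are the recorded ones. They all occur in $G$, and every profile of $G$ occurs in $Z$. By D.2, the other causal atoms keep their values.
- If a colour has at most $k$ nodes in $G$, all of them lie in $Z$ and are fixed by $\mathrm{Aut}_\Pi$. That colour has exactly the same nodes in $G'$. Any other colour has more than $k$ nodes in both diagrams. So the size atoms keep their values.

This proves the bound. Truth of a specification in a given diagram is decidable by Theorem 1. Checking all diagrams up to the bound therefore decides whether $\varphi$ holds in every diagram. ∎

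### E.3 Proof of Corollary 4

The three listed statements are specifications, so Theorem 3 applies.

A causal atom is determined by its predicate, its subsets of $C$, and the sets of colours under its eager and lazy modalities. Hence there is a computable finite list of all causal atoms up to equivalence. For each assignment of truth values to this list, decide whether the corresponding conjunction implies $\mathit{Valid}(E)$. Let $\Gamma_E$ be the disjunction of the conjunctions that do.

Then $\Gamma_E$ is sound, and every sound Boolean combination of causal atoms implies it. So a sound and complete one exists iff $\mathit{Valid}(E)\to\Gamma_E$ holds in all diagrams. Theorem 3 decides this as well. ∎
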